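\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\MC}{MC}
\newcommand{\Ell}{\mathcal E_n}
\newcommand{\sgn}{\{-1,1\}}
\newcommand{\one}{\mathbf 1}
\newcommand{\SDF}{\mathsf{SDF}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\CHone}{\mathsf{CH}_1}
\newcommand{\NP}{\mathsf{NP}}
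\newcommand{\coNP}{\mathsf{coNP}}

\title[A Short Proof of the Recognition Theorem for Exact Max-Cut SDPs]{A Short Proof of the Recognition Theorem for Exact Max-Cut Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bhardwaj, Chen, and Narayanan classified the complexity of deciding whether the optimal face of an exact Max-Cut semidefinite relaxation is the convex hull of its cut matrices. The problem takes polynomial time under strict complementarity and is equivalent to exact semidefinite feasibility in general. We give a short proof of their full theorem. One search over sign prefixes yields both upper bounds; under strict complementarity its queries are linear systems. The lower bound encodes a semidefinite system by chords of a sphere and then by edge-disjoint cliques. The curvature of the sphere takes the place of algebraic bounds on solution size. No polynomial factorization, repeated squaring, or removal of weights is needed. The hard graphs have bounded degree and a completely positive dual slack.
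\end{abstract}

\maketitle

\section{Introduction}
An instance of Maximum Cut on $n$ vertices is a symmetric nonnegative matrix $W$ of edge weights with zero diagonal. A partition is recorded by a sign vector $x$. The relaxation of Goemans and Williamson \cite{GW95} replaces the \emph{cut matrix} $xx^\top$ by an arbitrary point of the elliptope $\Ell=\{X\in\mathbb S^n:X\succeq0,\ \diag X=\one\}$:
\[
\MC(W)=\max_{x\in\sgn^n}\frac14\sum_{i\ne j}W_{ij}(1-x_ix_j),
\qquad
\SDP(W)=\max_{X\in\Ell}\frac14\sum_{i\ne j}W_{ij}(1-X_{ij}).
\]
The instance is \emph{exact} if these values agree.

On an exact instance, the \emph{optimal face} $F$, consisting of all optimal $X$, contains the \emph{cut hull} $P$, the convex hull of the matrices of the maximum cuts. The inclusion can be strict. The recognition problem $\CH$ receives a rational $W$, promised to be exact, and asks whether $F=P$. Its variant $\CHone$ also receives a sign vector $x$, promised to be the only maximum cut up to sign.

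The complexity of these problems is tied to the dual program. A \emph{slack} is a matrix $Z\succeq0$ with $Z_{ij}=W_{ij}/4$ for $i\ne j$, and the dual minimizes the sum of the entries of a slack. An exact instance has a single optimal slack $Z^*$. It is \emph{strictly complementary} if $\rank X+\rank Z^*=n$ for some $X\in F$. In the absence of this property, the benchmark is exact semidefinite feasibility, denoted $\SDF$: given rational $A_t\in\mathbb S^q$ and $\beta_t$, decide whether some real $Q\in\mathbb S^q$ satisfies
\begin{equation}\label{eq:sdf}
Q\succeq0,\qquad\langle A_t,Q\rangle=\beta_t\quad(1\le t\le m).
\end{equation}
We give a short proof of the following theorem of Bhardwaj, Chen, and Narayanan \cite[Theorem~A]{BCN26}.

\begin{theoremalpha}[Recognition; Proposition~\ref{prop:slack}, Corollary~\ref{cor:upper} and Section~\ref{sec:equivalence}]\label{thm:main}
Cut-hull recognition has the following complexity.
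\begin{enumerate}
\item From an exact rational $W$ alone, the unique optimal slack $Z^*$ can be computed in deterministic polynomial time. On strictly complementary instances, a deterministic polynomial-time algorithm decides $\CH$ and lists all optimal cut matrices when $F=P$.
\item $\CH$ and $\SDF$ are polynomial-time Turing equivalent, and $\CHone$ and $\SDF$ are polynomial-time many-one equivalent. Both equivalences survive restriction to connected simple unweighted graphs of maximum degree at most $17$. They also survive restriction to complete graphs with weights in $\{4,8\}$, supplied with a $0/1$ Gram factor of $Z^*$.
\item The statements $\CH\in\NP$, $\CH\in\coNP$, $\SDF\in\NP$, and $\SDF\in\coNP$ are equivalent. If $\CH$ is $\NP$-complete, then $\NP=\coNP$.
\end{enumerate}
\end{theoremalpha}

Part (2) is slightly stronger than the original, which has no degree bound and allows polynomially large integer weights and a nonnegative integer Gram factor. The replication and realization theorems of \cite{BCN26} are separate results and are not treated here.

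The proof in \cite{BCN26}, the only earlier one known to us, uses two algorithms and a chain of four transformations. The first algorithm finds a Schur-independent sign basis of $\ker Z^*$ by simultaneous diagonalization and polynomial factorization over $\mathbb Q$ \cite{LLL82}. The second uses an $\SDF$ oracle. The lower bound begins by making \eqref{eq:sdf} bounded, using the radius estimate of Basu and Roy \cite{BR10} and repeated squaring. It then passes to an ellipsoid-fitting problem with controlled denominators, embeds that problem in a weighted graph through explicit left inverses, and removes the weights by a spectral argument.

Two observations shorten this route. The first concerns the algorithms. On the elliptope, fixing an entry $X_{1i}=\pm1$ is the same as imposing the column relation $Xe_i=\pm Xe_1$. When $F=P$, the column relation selects the correct cuts even from a linear combination with negative coefficients. Under strict complementarity, the semidefinite constraint can therefore be deleted from every query, and one search proves both upper bounds.

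The second observation concerns the reduction. System \eqref{eq:sdf} translates directly into linear equations among unit vectors, and it is feasible exactly when one designated chord can be nonzero. The difficulty is to make the entire configuration collapse when that chord vanishes, with no estimate of how short a nonzero chord must be allowed to be. Curvature does this: the midpoint of a chord of length $2\rho$ lies strictly inside the unit ball, but at depth at most $\rho^2$. Lemma~\ref{lem:collapse} turns this fact into a single identity, which replaces the radius estimate and also excludes additional cuts. The resulting equations are short enough to be realized directly in a simple graph.

Several ingredients come from earlier work. From \cite{BCN26} we retain the recovery of $Z^*$ by rounding, the idea of fixing first-row signs successively, addition circuits for large coefficients, padding to unit length, the four-point test for orthogonality, and pairs of points with a common midpoint. Lemma~\ref{lem:simplex} and the rank argument behind it are due to Laurent and Poljak \cite{LP96}; see also \cite[Theorem~31.5.8]{DL97}. Kueng and Tropp \cite{KT21} use the same facial structure to recover sign components by randomized semidefinite optimization. Edge-disjoint cliques, certified by the Gram matrix of their incidence matrix, appear in Bhardwaj's proof that exactness is NP-hard to recognize \cite[Section~3]{Bha26}.

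Beyond linear algebra and semidefinite duality, we rely on two published results, both of which are also used in \cite{BCN26}. Polynomial-time approximation of well-bounded semidefinite programs is stated in Section~\ref{sec:certificates}, and Ramana's theorem of the alternative is stated in Section~\ref{sec:equivalence}. The construction in Section~\ref{sec:embedding} uses neither.

\subsection{Notation and organisation}
The space $\mathbb S^n$ of real symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|_F$. The coordinate vectors are $e_i$, the all-ones vector and matrix are $\one$ and $J$, and $A(G)$ is the adjacency matrix of a graph $G$. A Gram factor of $Z$ is a matrix $N$ with $Z=N^\top N$. Inputs are written in binary and time is measured in bit operations. Algorithms and verifiers need only be correct on inputs satisfying the relevant promise, and reductions must produce such inputs.

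Section~\ref{sec:certificates} computes the optimal slack. Section~\ref{sec:search} gives the search behind both upper bounds, and Section~\ref{sec:embedding} constructs the hard graphs. Section~\ref{sec:equivalence} assembles Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} records two questions.

\section{Certificates and slack recovery}\label{sec:certificates}
We start from the classical optimality certificate \cite{DP93}. For every slack $Z$ and every $X\in\Ell$,
\begin{equation}\label{eq:gap}
\frac14\sum_{i\ne j}W_{ij}(1-X_{ij})=\langle Z,J\rangle-\langle Z,X\rangle .
\end{equation}
The gap $\langle Z,X\rangle$ is nonnegative and vanishes exactly when $ZX=0$. Since $\Ell$ is compact and contains $I\succ0$, strong duality holds with attainment on both sides. Thus $X$ and $Z$ are both optimal if and only if $ZX=0$.

\begin{proposition}\label{prop:certificate}
A cut matrix $xx^\top$ belongs to $F$ if and only if some slack $Z$ satisfies $Zx=0$. In that case the instance is exact, $Z$ is the only optimal slack $Z^*$, and
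\begin{equation}\label{eq:face}
Z^*_{ii}=-\tfrac14x_i(Wx)_i,\qquad F=\{X\in\Ell:Z^*X=0\}.
\end{equation}
\end{proposition}
\begin{proof}
The criterion above gives the equivalence and the description of $F$. If $xx^\top\in F$, every optimal slack annihilates $x$, and the $i$th coordinate of that equation determines its $i$th diagonal entry.
\end{proof}

To compute $Z^*$ without knowing a cut, we use a theorem of Gr\"otschel, Lov\'asz, and Schrijver \cite{GLS81} in the form of \cite[Theorem~1.1]{dKV16}. Suppose the solution set of \eqref{eq:sdf} lies between two balls of given rational radii $0<r\le R$ about a given rational point, the balls being taken in the affine space defined by the equations. Then, for any rational linear objective and rational $\eta>0$, a rational feasible matrix with value within $\eta$ of the optimum can be found in time polynomial in the size of the data, $\log(R/r)$, and $\log(1/\eta)$. The elliptope satisfies this hypothesis with centre $I$ and radii $1$ and $n$.

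\begin{proposition}[Slack recovery]\label{prop:slack}
The optimal slack of an exact rational instance can be computed in deterministic polynomial time.
\end{proposition}
\begin{proof}
Scaling $W$ scales $Z^*$, so we may assume that $W/4$ is integral. By \eqref{eq:face}, each $Z^*_{ii}$ is an integer less than $\Delta=1+\sum_{i,j}W_{ij}$. Compute a rational $X\in\Ell$ whose value is within $1/(5\Delta)$ of the optimum. By \eqref{eq:gap}, this means $\langle Z^*,X\rangle\le1/(5\Delta)$. If $U$ and $V$ are the positive semidefinite square roots of $Z^*$ and $X$, then
\[
\bigl|Z^*_{ii}+\tfrac14(WX)_{ii}\bigr|=|(Z^*X)_{ii}|
\le\|Ue_i\|\,\|UV\|_F\,\|Ve_i\|
=\sqrt{Z^*_{ii}\,\langle Z^*,X\rangle}<\tfrac12 .
\]
Hence $Z^*_{ii}$ is the integer nearest to $-\frac14(WX)_{ii}$.
\end{proof}

\section{Recognizing the cut hull by one search}\label{sec:search}
Fix an exact instance. Let $s_1,\ldots,s_r$ be all its maximum cuts with first coordinate $1$, and put
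\[
\mathcal V=\spn\{s_1s_1^\top,\ldots,s_rs_r^\top\}.
\]
We first express the equality $F=P$ in linear terms. We then list the $s_k$ one coordinate at a time, stopping early if too many candidates appear.

\subsection{Faces generated by cuts}
The following criterion is the Laurent--Poljak theorem that such faces are simplices \cite{LP96}. We include the proof.

\begin{lemma}\label{lem:simplex}
We have $F=P$ if and only if $s_1,\ldots,s_r$ are linearly independent and $F\subseteq\mathcal V$.
\end{lemma}
\begin{proof}
If $S$ has independent columns, then $S\Diag(\lambda)S^\top$ is positive semidefinite exactly when $\lambda\ge0$, and its rank is the number of nonzero $\lambda_k$. Under the two stated conditions, every $X\in F$ is therefore a nonnegative combination of the $s_ks_k^\top$. The coefficients sum to $X_{11}=1$, so $F=P$.

Conversely, suppose $F=P$. Then $F\subseteq\mathcal V$, and $F$ is a polytope, say of dimension $d$. Choose faces $F_0\subsetneq\cdots\subsetneq F_d=F$ with $\dim F_i=i$, and let $X_i$ be the average of the vertices of $F_i$. The range of $X_i$ is spanned by the signs of these vertices, so the ranges are nested. If $\range X_i=\range X_{i+1}$, then $X_i+\eta(X_i-X_{i+1})$ is positive semidefinite for small $\eta>0$, and it lies in $F$ by \eqref{eq:face}. As $X_i$ lies strictly between this matrix and $X_{i+1}$, the face $F_i$ contains $X_{i+1}$. This is impossible, because $X_{i+1}$ is in the relative interior of $F_{i+1}$.

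The ranges thus increase strictly, so some $d+1$ of the $s_k$ are independent. Their cut matrices are independent and hence affinely span $F$. By the rank formula, this affine span contains no other matrix of rank one. The chosen signs are therefore all of $s_1,\ldots,s_r$.
\end{proof}

\subsection{Listing the optimal cuts}
The search has access to the instance only through a cone $\mathcal K$ with
\begin{equation}\label{eq:sandwich}
F\subseteq\mathcal K\subseteq\spn F .
\end{equation}
A \emph{query} asks whether a given rational system of linear equations has a solution $Y\in\mathcal K$. The members of $\mathcal K$ need not be positive semidefinite.

\begin{proposition}\label{prop:search}
For any cone satisfying \eqref{eq:sandwich}, a deterministic polynomial-time algorithm making $O(n^2)$ queries decides whether $F=P$ and, if so, returns $s_1,\ldots,s_r$.
\end{proposition}
\begin{proof}
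Call a word $\varepsilon\in\sgn^j$ with $\varepsilon_1=1$ \emph{live} if some $Y\in\mathcal K$ satisfies
\begin{equation}\label{eq:live}
Y_{11}=1,\qquad Ye_i=\varepsilon_iYe_1\quad(1\le i\le j).
\end{equation}
This is one query, and every nonempty prefix of a live word is live.

\smallskip\noindent\emph{The live words of length $n$ are $s_1,\ldots,s_r$.} The matrix $s_ks_k^\top$ shows that $s_k$ is live. Conversely, for $j=n$, the equations give $Y_{1i}=\varepsilon_i$. By symmetry $Ye_1=\varepsilon$, and so $Y=\varepsilon\varepsilon^\top$. Since $Z^*$ annihilates $\spn F$, we have $Y\in F$, and $\varepsilon$ is a maximum cut.

\smallskip\noindent\emph{If $F=P$, at most $n$ words of each length are live.} In this case a solution of \eqref{eq:live} has the form $Y=\sum_k\lambda_ks_ks_k^\top$ with real coefficients summing to one, and
\[
0=Ye_i-\varepsilon_iYe_1=\sum_k\lambda_k\bigl((s_k)_i-\varepsilon_i\bigr)s_k\qquad(1\le i\le j).
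\]
The $s_k$ are independent by Lemma~\ref{lem:simplex}. Hence $r\le n$, and $\varepsilon$ is a prefix of every $s_k$ with $\lambda_k\ne0$.

\smallskip\noindent\emph{The algorithm.} Starting from the word $(1)$, find the live words of each length by testing both extensions of the live words of the preceding length. Reject if more than $n$ are found at some length. Otherwise at most $2n^2$ queries produce the complete list $s_1,\ldots,s_r$. Reject if this list is dependent. By Lemma~\ref{lem:simplex}, it remains to test $F\subseteq\mathcal V$, which by \eqref{eq:sandwich} is equivalent to $\mathcal K\subseteq\mathcal V$. Compute a rational basis of $\mathcal V^\perp\subseteq\mathbb S^n$. For each basis matrix $B$, query $\langle B,Y\rangle=1$ and $\langle B,Y\rangle=-1$ separately. Since $\mathcal K$ is a cone, the inclusion holds exactly when none of these $O(n^2)$ queries has a solution. All other work is Gaussian elimination on sign data.
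\end{proof}

\subsection{Answering the queries}
Two choices of $\mathcal K$ give the two upper bounds. Put
\[
\mathcal L=\{Y\in\mathbb S^n:Z^*Y=0,\ Y_{11}=\cdots=Y_{nn}\},
\qquad
\mathcal L_+=\{Y\in\mathcal L:Y\succeq0\}.
\]
By \eqref{eq:face}, $\mathcal L_+$ consists of the nonnegative multiples of the members of $F$.

\begin{corollary}\label{cor:upper}
A deterministic polynomial-time algorithm with $O(n^2)$ calls to an $\SDF$ oracle decides $\CH$ and lists all optimal cut matrices when $F=P$. On strictly complementary instances no oracle is needed.
\end{corollary}
\begin{proof}
Compute $Z^*$ by Proposition~\ref{prop:slack} and apply Proposition~\ref{prop:search}. With $\mathcal K=\mathcal L_+$, each query is an instance of $\SDF$. Under strict complementarity, some $X\in F$ has range $\ker Z^*$. Every $Y\in\mathcal L$ has its range in this subspace, so $Y+tX\in\mathcal L_+$ for large $t$. Thus $\mathcal L=\spn F$, and we may take $\mathcal K=\mathcal L$. Each query is then a rational linear system.
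\end{proof}

\section{Embedding a semidefinite system beside a unique cut}\label{sec:embedding}
We now turn to the lower bound. The aim is a graph with one known maximum cut whose relaxation has a second optimum exactly when \eqref{eq:sdf} has a solution.

\begin{theorem}\label{thm:embedding}
From \eqref{eq:sdf} one can construct in polynomial time a connected simple graph $G$ of maximum degree at most $17$, a sign vector $x$, and a $0/1$ matrix $N$ with the following properties. The instance $A(G)$ is exact, its optimal slack is $\frac14N^\top N$, its only maximum cuts are $\pm x$, and
\[
F=\{xx^\top\}\quad\Longleftrightarrow\quad\eqref{eq:sdf}\text{ is infeasible}.
\]
The complete graph with weights $4(A(G)+J-I)$ has the same optimal face. Appending the row $\one^\top$ to $N$ gives a Gram factor of its optimal slack.
\end{theorem}

The construction passes through one intermediate object. A \emph{balanced system} in unknowns $v_1,\ldots,v_k$ is a list of equations
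\[
v_{i_1}+\cdots+v_{i_\ell}=v_{j_1}+\cdots+v_{j_\ell},
\]
each with equally many terms on its two sides. Terms may repeat, and repetitions are written out. A \emph{solution} assigns unit vectors to the unknowns, in a Euclidean space of any finite dimension, so that the equations hold. Giving every unknown the same unit vector is always a solution, which we call \emph{constant}. More generally, balanced equations are preserved by every map $v\mapsto p+\rho v$.

\subsection{Encoding feasibility by chords}
Every short vector is a chord of a unit sphere in one more dimension, and a parallelogram inscribed in a sphere is a rectangle. Balanced systems can therefore express orthogonality, and this suffices to encode \eqref{eq:sdf}.

\begin{lemma}\label{lem:chords}
From \eqref{eq:sdf} one can construct in polynomial time a balanced system $\Sigma$, with at most three terms on each side of an equation, such that \eqref{eq:sdf} is feasible if and only if $\Sigma$ has a solution with $v_1\ne v_2$.
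\end{lemma}
\begin{proof}
\emph{Orthogonality relations.} Clear denominators in \eqref{eq:sdf}. For vectors $h$, $u_i$, $w_{ij}$ of unrestricted length, where $1\le i,j\le q$, consider the relations
\begin{equation}\label{eq:orthogonal}
u_i\perp(u_j-w_{ij}),\qquad
w_{ij}\perp(u_i-h),\qquad
h\perp\Bigl(\sum_{i,j}(A_t)_{ij}w_{ij}-\beta_th\Bigr)\quad(1\le t\le m).
\end{equation}
The first two families say that $\langle u_i,u_j\rangle=\langle u_i,w_{ij}\rangle=\langle h,w_{ij}\rangle$. If $h\ne0$, the third then shows that $Q_{ij}=\langle u_i,u_j\rangle/\|h\|^2$ solves \eqref{eq:sdf}. Conversely, given a solution $Q$, take vectors $u_i$ with Gram matrix $Q$, a unit vector $h$ orthogonal to them, and $w_{ij}=u_j+Q_{ij}h$. These satisfy \eqref{eq:orthogonal}. Thus \eqref{eq:sdf} is feasible exactly when \eqref{eq:orthogonal} can be satisfied with $h\ne0$.

By doubling and adding, compute each linear form in \eqref{eq:orthogonal} through polynomially many new unknowns, each defined as the sum or difference of two earlier ones, possibly equal. Every relation now has the form $f+g=f'$ or $f\perp g$ for unknowns $f,g,f'$.

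\smallskip\noindent\emph{Passing to the sphere.} Replace every unknown $f$ by a difference $f^+-f^-$ of two unit unknowns. Replace every relation $f\perp g$ by the equations
\begin{equation}\label{eq:rectangle}
c_1-c_0=f^+-f^-,\qquad c_3-c_2=f^+-f^-,\qquad c_2-c_0=g^+-g^-
\end{equation}
in four new unit unknowns. Moving negative terms to the other side gives the balanced system $\Sigma$, in which we take $v_1=h^+$ and $v_2=h^-$. In any solution, \eqref{eq:rectangle} implies
\[
2\langle f,g\rangle=\|c_3\|^2-\|c_2\|^2-\|c_1\|^2+\|c_0\|^2=0.
\]
The differences therefore satisfy \eqref{eq:orthogonal} with $h=v_1-v_2$.

Conversely, take vectors satisfying the sum and orthogonality relations with $h\ne0$, and scale them so that all have length at most one. Let $\nu$ be a unit vector in a new orthogonal direction, and put $\varphi(y)=y+\sqrt{1-\|y\|^2}\,\nu$. Set $f^\pm=\varphi(\pm f/2)$. For a relation $f\perp g$, let $c_0,c_1,c_2,c_3$ be the images under $\varphi$ of
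\[
\tfrac12(-f-g),\qquad\tfrac12(f-g),\qquad\tfrac12(-f+g),\qquad\tfrac12(f+g).
\]
These four vectors have equal length, so the multiples of $\nu$ cancel in \eqref{eq:rectangle}. We obtain a solution of $\Sigma$ with $v_1-v_2=h\ne0$.
\end{proof}

\subsection{Collapsing the configuration with one chord}
The system $\Sigma$ may have nonconstant solutions with $v_1=v_2$, and these carry no information about feasibility. To remove them, we pair each $v_i$ with a new point so that all pairs have the same midpoint $p$. Three further points $o,a,b$ make the distance from $p$ to the unit vector $o$ proportional to $\|v_1-v_2\|$. If that chord vanishes, $p$ reaches the sphere and every pair collapses.

\begin{lemma}\label{lem:collapse}
Let $\Sigma$ be a balanced system in $v_1,\ldots,v_k$, where $k\ge2$. Form $\Sigma'$ by adjoining unknowns $v_1',\ldots,v_k',o,a,b$ and the balanced equations
\begin{equation}\label{eq:collapse}
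\begin{gathered}
v_i+v_i'=v_1+v_1'\qquad(2\le i\le k),\\
4a+4b=6o+v_1+v_1',\qquad 2a+2v_2+v_1'=2b+3v_1 .
\end{gathered}
\end{equation}
Then $\Sigma'$ has a nonconstant solution if and only if $\Sigma$ has a solution with $v_1\ne v_2$. Every solution of $\Sigma'$ with values in $\sgn$ is constant.
\end{lemma}
\begin{proof}
\emph{An identity.} Suppose that \eqref{eq:collapse} holds and that all the vectors except possibly $a,b$ have unit length. Put $p=(v_1+v_1')/2$ and $y_i=v_i-p$. Since $p\pm y_i$ are unit vectors, $\|y_i\|^2=1-\|p\|^2$ for every $i$. The last two equations say that $a+b=(3o+p)/2$ and $a-b=2y_1-y_2$. Expanding gives
\[
\|a+b\|^2=3+\|p\|^2-\tfrac34\|o-p\|^2,
\qquad
\|a-b\|^2=1-\|p\|^2+2\|v_1-v_2\|^2,
\]
and hence
\begin{equation}\label{eq:identity}
\|a\|^2+\|b\|^2-2=\|v_1-v_2\|^2-\tfrac38\|o-p\|^2 .
\end{equation}

\smallskip\noindent\emph{Collapse.} In a solution of $\Sigma'$, the left side of \eqref{eq:identity} is zero. If $v_1=v_2$, then $p=o$ is a unit vector, so every $y_i$ vanishes and all the unknowns equal $o$. A nonconstant solution therefore restricts to a solution of $\Sigma$ with $v_1\ne v_2$. Moreover, $\|o-p\|\le2$ gives $\|v_1-v_2\|^2\le3/2$ in every solution. For values in $\sgn$, this forces $v_1=v_2$.

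\smallskip\noindent\emph{Extension.} Let $z_1,\ldots,z_k$ solve $\Sigma$ with $z_1\ne z_2$. Put $\gamma=\sqrt{8/3}\,\|z_1-z_2\|$ and choose $0<\rho<\min\{\gamma,1/\gamma\}$; in particular, $\rho<1$. In a new plane orthogonal to all the $z_i$, choose $p$ with $\|p\|^2=1-\rho^2$. The unit vectors
\[
v_i=p+\rho z_i,\qquad v_i'=p-\rho z_i
\]
satisfy $\Sigma$ and the first line of \eqref{eq:collapse}. As $o$ runs over the unit circle of the new plane, $\|o-p\|$ takes every value from $1-\|p\|$ to $1+\|p\|$. Since
\[
1-\|p\|\le\rho^2<\gamma\rho<1,
\]
we can choose $o$ with $\|o-p\|=\gamma\rho$. Define $a,b$ by the last two equations of \eqref{eq:collapse}. Then $a+b$ lies in the new plane and $a-b=\rho(2z_1-z_2)$ is orthogonal to it, so $\|a\|=\|b\|$. The right side of \eqref{eq:identity} vanishes by the choice of $o$. Hence $a$ and $b$ are unit vectors, and we have a solution of $\Sigma'$ with $v_1\ne v_2$.
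\end{proof}

The extension works for every $\gamma>0$, however small, and the equations \eqref{eq:collapse} do not depend on $\gamma$. For this reason we need no bound on the size of a solution of \eqref{eq:sdf}.

\subsection{Realizing the equations by cliques}
The relaxation of a unit-weight clique is maximized when its vectors sum to zero. We use single edges to make copies and negatives of each unknown, and one larger clique for each equation.

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
\emph{The graph.} Construct $\Sigma'$ by Lemmas~\ref{lem:chords} and~\ref{lem:collapse}, and number the terms of all its equations $1,\ldots,T$, counting repetitions. For each unknown, take a separate path with vertices in positions $1,\ldots,4T$. Represent term $t$ by a vertex on the path of its unknown: position $4t$ for a term on a left side, and position $4t-1$ for a term on a right side. For each equation, join the representatives of its terms into a clique. This defines $G$.

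Call the path edges and the equation cliques \emph{blocks}. Different terms have different representatives, and these are never consecutive on a path. Thus $G$ is simple and each edge lies in exactly one block. Equations have at most $16$ terms, so degrees are at most $15+2$. Every unknown shares an equation of \eqref{eq:collapse} with $v_1$, so $G$ is connected.

\smallskip\noindent\emph{The certificate.} Let the rows of $N$ be the incidence vectors of the blocks. Then $N^\top N$ agrees with $A(G)$ off the diagonal, so $\frac14N^\top N$ is a slack. Let $x$ take the value $(-1)^j$ in position $j$ of every path. Because the equations are balanced, $Nx=0$. By Proposition~\ref{prop:certificate}, the instance is exact, $Z^*=\frac14N^\top N$, and $F=\{X\in\Ell:NX=0\}$.

\smallskip\noindent\emph{The optimal face.} Write $X\in\Ell$ as the Gram matrix of unit vectors placed at the vertices. Then $NX=0$ says that the vectors in each block sum to zero. For the path edges, this means that each path carries vectors $(-1)^jv$ for a single unit vector $v$. For the cliques, it then means that these vectors $v$ solve $\Sigma'$. Hence $F$ consists exactly of the Gram matrices obtained in this way from solutions of $\Sigma'$, and such a matrix equals $xx^\top$ precisely when the solution is constant. By the two lemmas, $F\ne\{xx^\top\}$ if and only if \eqref{eq:sdf} is feasible. A maximum cut gives a solution with values in $\sgn$, which is constant by Lemma~\ref{lem:collapse}. The maximum cuts are therefore $\pm x$.

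\smallskip\noindent\emph{The complete graph.} Each path has a perfect matching, so $\one^\top$ is a sum of rows of $N$. Appending this row leaves the kernel unchanged and gives a Gram factor of $N^\top N+J$. This matrix is a slack for the weights $4(A(G)+J-I)$, and Proposition~\ref{prop:certificate} shows that it is optimal and defines the same face $F$.
\end{proof}

\section{Equivalence with semidefinite feasibility}\label{sec:equivalence}
Theorem~\ref{thm:embedding} sends infeasible systems to yes-instances. Together with Corollary~\ref{cor:upper}, it already proves the Turing equivalence. For the remaining assertions we must reverse an answer, and we use Ramana's theorem of the alternative \cite{Ram97}: \emph{from any rational semidefinite system one can construct, in polynomial time, another that is feasible if and only if the first is infeasible.} Ramana works with linear matrix inequalities, which Gaussian elimination converts to and from the form \eqref{eq:sdf}.

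\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) follows from Propositions~\ref{prop:certificate} and~\ref{prop:slack} and Corollary~\ref{cor:upper}.

\smallskip\noindent\emph{The lower bounds in \textup{(2)}.} Apply Ramana's construction and then Theorem~\ref{thm:embedding}. The output is exact and has $P=\{xx^\top\}$ whatever the answer, and $F=P$ exactly when the original system is feasible. This is a many-one reduction from $\SDF$ to $\CHone$ on either of the two graph classes. Discarding $x$ gives a many-one reduction to $\CH$.

\smallskip\noindent\emph{The upper bounds in \textup{(2)}.} Corollary~\ref{cor:upper} is a Turing reduction from $\CH$ to $\SDF$. For an instance $(W,x)$ of $\CHone$, compute $Z^*$ from \eqref{eq:face}. Every $X\in\Ell$ satisfies
\[
\langle nI-xx^\top,X\rangle=\sum_{i,j}(1-x_ix_jX_{ij})\ge0,
\]
with equality exactly at $X=xx^\top$. Thus $F=\{xx^\top\}$ if and only if the semidefinite system
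\[
Y\in\mathcal L_+,\qquad\langle nI-xx^\top,Y\rangle=1
\]
is infeasible. Ramana's construction makes this a many-one reduction from $\CHone$ to $\SDF$.

\smallskip\noindent\emph{Part \textup{(3)}.} If $\CH$ belongs to $\NP$ or to $\coNP$, the many-one reduction puts $\SDF$ in the same class. If $\SDF$ belongs to either class, Ramana's theorem puts it in both. In that case every oracle answer in Corollary~\ref{cor:upper} has a certificate of polynomial length. A verifier can run that algorithm while checking a certificate for each answer, so $\CH\in\NP\cap\coNP$. The four statements are therefore equivalent, and the same argument applies on either restricted graph class. Finally, if $\CH$ is $\NP$-complete, then it lies in $\coNP$. This gives $\NP\subseteq\coNP$, and hence $\NP=\coNP$.
\end{proof}

\section{Conclusion and further questions}\label{sec:conclusion}
The recognition theorem rests on two elementary facts. The signs generating a face of the elliptope are linearly independent, which keeps the prefix search small. The midpoint of a short chord lies at a positive but quadratically small depth, which allows one chord to control an entire configuration.

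Each half of the proof suggests a question. Proposition~\ref{prop:search} makes recognition polynomial on any class for which a rational basis of $\spn F$ can be computed efficiently, and it would be useful to find natural graph classes of this kind beyond the strictly complementary ones. The degree bound $17$ comes from a single equation in \eqref{eq:collapse} and has not been optimized. We do not know the smallest degree for which the equivalence with semidefinite feasibility holds.

\end{document}
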